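# How much can join queries share? A factorization theorem for multi-query sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many join aggregates run over the same streams, how little memory can serve them all? We characterize the optimum over all algorithms, up to a square, for every workload of binary joins with arbitrary predicates. A query is a matrix of norm at most one. The allowed error is $\varepsilon$ times the product of the Euclidean norms of its two frequency vectors. Let $\gamma_\varepsilon$ be the least cost of a linear change of variables that makes all query matrices diagonal and bounded, up to error $\varepsilon$. Every algorithm needs $\Omega(\gamma_{2\varepsilon}/\log^2(1/\varepsilon))$ bits for some stream, and a linear sketch with $\tilde O((1+\gamma_{\varepsilon/2})^2/\varepsilon^2)$ bits per stream suffices. Neither exponent of $\gamma$ can be improved. The model allows deletions, signed frequencies and streams of unrestricted length. It does not charge for random seeds, workload-dependent tables or time.

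The characterization extends, up to a polynomial, to multi-join templates on a fixed number of distinct streams. For equi-joins of a fixed number of streams with $d$ attributes each, we show that the worst-case space is $(d!)^{1/4}2^{\pm O(d)}$, at constant accuracy and up to logarithmic factors. The established method of merging identical sketches needs $(d!)^{1/2}$ counters in the worst case, and on some workloads it is exponentially far from optimal.

**Keywords:** Data streams; Sketch sharing; Join size estimation; Space lower bounds; Matrix factorization

## 1. Introduction

A stream processor seldom runs just one query. Many standing queries read the same few streams and compete for a small memory. The size of one join can be estimated from a short random sketch of each input [1,2]. With $q$ queries one can keep $q$ sets of sketches, but one hopes to do much better by sharing.

Dobra, Garofalakis, Gehrke and Rastogi [4] turned this hope into an optimization problem. They let several queries use the same sketch, determine exactly when the estimators remain correct, and search for the best such arrangement. The underlying question remains: what is the least memory that *any* algorithm needs for a given workload, and which property of the workload determines it?

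**Example 1.1.** Two alarm streams $R$ and $S$ carry timestamps in $\mathbb Z_N$. One analyst counts pairs with $R.t=S.t$ and $R.t\in I$, for a set $I$ chosen after the data have arrived. A second analyst counts pairs with $R.t+\ell=S.t$, for a lag $\ell$ chosen afterwards. At constant accuracy, polylogarithmic space serves either analyst. An analyst who combines a set and a lag in one query needs $\tilde\Theta(\sqrt N)$ bits (Proposition 6.4).

The first analyst's queries are diagonal matrices. The second analyst's queries become diagonal after a Fourier transform. No bounded transform does this for the third. We prove that this explanation is general. A workload of binary joins has a small synopsis exactly when, after a bounded linear change of variables, it is approximately *one equi-join with different weights on the join key*.

### 1.1. Prior work

The sketches of Alon et al. [1,2] were extended to multi-joins in [3]. Heddes et al. [5] give recent bounds for a single multi-join, including cyclic ones. For workloads, [4] introduces well-formed join graphs and proves that finding the best one is NP-hard. It gives no lower bound against other algorithms, and it leaves sharing across different selection predicates open.

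Several particular workloads are understood. Selections on a common key can be handled by sampling in proportion to squared frequencies [6–8]. Gosset and Smolin [9] estimate an arbitrary bounded quadratic form from a linear sketch of size $\tilde O(\sqrt N)$. By [10], this is optimal for the family of all such forms.

The closest general results concern other kinds of query.

- Braverman, Krauthgamer and Yang [7] characterize families of subset-$\ell_0$ and subset-$\ell_1$ queries in insertion-only streams.
- Bulánek et al. [11] obtain algorithms for linear queries from matrix factorizations.
- Andoni, Krauthgamer and Razenshteyn [12] show that a sketchable norm must admit a good embedding.

We know of no earlier characterization for workloads of bilinear or quadratic queries.

Our lower bound starts from the linearization theorem of Li, Nguyen and Woodruff [13,14]. That theorem can fail under restrictions on the stream [15]. Gaussian distributions and lattices have been used to transfer known lower bounds from real sketches to integer sketches [16]. We use them to construct a factorization, by an extremal argument in the spirit of Lewis's change of density [17]. For one stream, our factorization condition is a form of the joint measurability studied in quantum information [18].

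### 1.2. Our contributions

All results are in the model of Section 2.1.

- *A characterization of sharing.* One parameter determines the space needed by every workload of binary joins, up to a square, factors of $1/\varepsilon$, logarithmic factors and a constant change in accuracy (Theorem 3.3). The main step extracts a simultaneous diagonalization from an arbitrary streaming algorithm.
- *Multi-join templates.* Fix a join graph on a constant number of distinct streams, and let the predicate on each edge vary independently. The parameters of the individual edges determine the space up to a polynomial (Theorem 5.1).
- *Optimal space for equi-joins.* The best well-formed join graph can be exponentially larger than necessary (Proposition 6.1). For equi-joins of a fixed number of $d$-attribute streams, the worst-case cost is $(d!)^{1/4}2^{\pm O(d)}$, at constant accuracy and up to logarithmic factors (Theorem 6.3).

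## 2. Streams and sketches

### 2.1. Processing model

We write $|\cdot|$ for the Euclidean norm. The operator, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. A *contraction* is a matrix of operator norm at most one, and $\langle M,X\rangle=\operatorname{tr}(M^TX)$. The letters $c,C$ denote positive absolute constants.

There are $r$ streams. Stream $v$ is a sequence of updates $\pm e_j$, $j\in[N]$, whose sum is its frequency vector $x_v\in\mathbb Z^N$. A *binary query* is a triple $Q=(a,b,M)$ with $M$ a contraction. Its answer is $x_a^TMx_b$. We allow $a=b$, in which case $M$ is symmetric.

Every COUNT or SUM over a binary join has this form after scaling by the norm of its matrix. As in [4], projections of a relation on different sets of join attributes may be treated as different streams. A *workload* $\mathcal Q$ is a set of $q$ queries.

An *$s$-bit scheme* draws a random seed. For each stream, the seed determines a deterministic automaton with at most $2^s$ states, which reads the updates. An estimator then sees the seed, the final states and a query. The scheme is *$\varepsilon$-accurate* if, for each input and each query, its error is at most
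$$\varepsilon\,|x_a|\,|x_b|$$
with probability at least $2/3$. This is the usual guarantee in terms of self-join sizes [2–4]. A median of $O(\log q)$ copies answers all queries simultaneously.

We assume $0<\varepsilon\le1/2$. Accuracy is required when the final frequencies are at most $B$ in absolute value. Here $B\ge(2N/\varepsilon)^{C_0}$ for a large constant $C_0$, which may depend on the fixed number of streams in a multi-join. Stream length and intermediate frequencies are unrestricted. Linear sketches fit this model by keeping their counters modulo a large integer.

Let $S_\varepsilon(\mathcal Q)$ be the least $s\ge1$ for which an $\varepsilon$-accurate scheme exists. The notation $\tilde O$ hides factors polylogarithmic in $r$, $B$, $\log q$ and the parameter $\gamma$ defined below.

### 2.2. Two standard sketches

**Theorem 2.1** (Alon, Matias and Szegedy [1]; Jayaram and Woodruff [8]). *Let $z\in\mathbb Z^m$ have entries bounded by a fixed polynomial in $m$.*

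(a) *A linear sketch of $O(\alpha^{-2}\log m)$ bits estimates $|z|^2$ within a factor $1\pm\alpha$, with probability $0.99$.*

(b) *If $z\ne0$, a linear sketch of $\operatorname{polylog}m$ bits produces an output whose distribution is within total variation distance $1/m$ of $(z_j^2/|z|^2)_{j\in[m]}$.*

The sketch in (a) is the AMS sketch. With $t$ rows it also gives an unbiased estimate of $\langle z,z'\rangle$ with variance at most $2|z|^2|z'|^2/t$ [2].

## 3. Sharing as factorization: concepts and main theorem

### 3.1. Diagonal factorizations

**Definition 3.1.** A *factorization* of $\mathcal Q$ with cost $\gamma$ and error $\varepsilon$ consists of matrices $A_1,\dots,A_r\in\mathbb R^{m\times N}$, for some $m$, and diagonal contractions $D_Q$, such that
$$\|A_v\|^2\le\gamma\quad\text{for all }v,\qquad \|M-A_a^TD_QA_b\|\le\varepsilon\quad\text{for all }Q=(a,b,M)\in\mathcal Q .$$
The infimum of the possible costs is $\gamma_\varepsilon(\mathcal Q)$.

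Each stream has one matrix $A_v$, which serves all its queries. Equivalently, a factorization is given by random vectors $\phi_v$ and random variables $c_Q\in[-1,1]$, on one probability space, with
$$\mathbb E\,\phi_v\phi_v^T\preceq\gamma I,\qquad \|M-\mathbb E\,c_Q\phi_a\phi_b^T\|\le\varepsilon. \tag{1}$$
Indeed, by Carathéodory's theorem a finitely supported distribution has the same expectations. An outcome of probability $p$ then supplies the row $\sqrt p\,\phi_v^T$ of $A_v$.

**Example 3.2.** The first workload of Example 1.1 has $\gamma_0\le1$. For the second, the unitary Fourier transform writes each answer as $\operatorname{Re}\sum_jc_j\overline{\hat x_j}\hat y_j$ with $|c_j|=1$. Each term expands into four real products, which use each real or imaginary part twice. Hence $\gamma_0\le2$.

### 3.2. The characterization

**Theorem 3.3.** *For every workload $\mathcal Q$ of binary queries,*
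$$\frac{c\,\gamma_{2\varepsilon}(\mathcal Q)}{\log^2(1/\varepsilon)}\ \le\ S_\varepsilon(\mathcal Q)\ \le\ \tilde O\!\left(\frac{(1+\gamma_{\varepsilon/2}(\mathcal Q))^2}{\varepsilon^2}\right).$$
*The upper bound is attained by a linear sketch.*

The lower bound is proved in Section 4. For the upper bound we first make the factorization small.

**Lemma 3.4.** *For $0<\alpha<1$, a factorization with cost $\gamma$ and error $\varepsilon$ can be replaced by one with cost $\gamma+\alpha$ and error $\varepsilon+\alpha$. The new factorization has $m=\operatorname{poly}(rN(1+\gamma)/\alpha)\log(2q)$ rows, and the entries of the $A_v$ are multiples of $1/\operatorname{poly}(m)$.*

**Proof.** Sample a row index with probability proportional to the sum of the squared norms of that row in $A_1,\dots,A_r$. Importance weighting gives unbiased estimates of all the matrices $A_a^TD_QA_b$ and $A_v^TA_v$. Their entries are bounded by $\sum_v\|A_v\|_F^2\le rN\gamma$.

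By Hoeffding's inequality and a union bound, the average of $m$ samples has every entry correct within $\alpha/(2N)$, with positive probability. Use these rescaled rows and round their entries. □

**Proof of the upper bound.** Take a factorization with error $\varepsilon/2$ and apply Lemma 3.4 with $\alpha=\varepsilon/4$. Let $\gamma$ be the resulting cost. The vectors $A_vx_v$ are integral after a common scaling. Pad them with zeros so that their dimension exceeds both their entries and a large polynomial in $(1+\gamma)/\varepsilon$. Maintain the sketches of Theorem 2.1 on them, using the same sketch matrices for all streams.

Let $D$ be a diagonal contraction. Average $D_{jj}$ over $O(\beta^{-2})$ indices sampled from a vector $z$, and multiply by an estimate of $|z|^2$ with accuracy $\beta$. This estimates $z^TDz$ within $O(\beta)|z|^2$.

For a query $Q$, put $u=A_ax_a$ and $w=A_bx_b$. Independent sketches give their norms within a factor two. If either vector is zero, answer zero. Otherwise multiply one of them by an integer so that the norms agree within a constant factor, and undo this scaling at the end. By linearity we have sketches of $u\pm w$. The identity
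$$4u^TD_Qw=(u+w)^TD_Q(u+w)-(u-w)^TD_Q(u-w)$$
gives $u^TD_Qw$ within $O(\beta)|u||w|\le O(\beta\gamma)|x_a||x_b|$. Choose $\beta=c\varepsilon/(1+\gamma)$. □

## 4. From an algorithm to a factorization

*A roadmap.* The proof has three steps.

- Lemma 4.1 replaces the memory of the algorithm by the frequency vector modulo a random lattice.
- Lemma 4.2 finds a noise distribution under which this residue carries little Fisher information in every direction. The noise depends on the algorithm but not on the query.
- Lemma 4.3 differentiates the noisy estimate once in each input. The result is a bounded multiple of a product of two score vectors, which is the form required by (1).

### 4.1. Reduction to lattices

The next lemma is a version of the theorem of Li, Nguyen and Woodruff [13]. We include a proof for our model.

**Lemma 4.1.** *Suppose an $s$-bit scheme has error parameter $\varepsilon$ and failure probability $\delta$. Then there are jointly distributed random lattices $\Lambda_v\subseteq\mathbb Z^N$, of index at most $2^s$, and random functions $f_Q$, with the following properties for $Q=(a,b,M)$. The value $f_Q(x,y)$ depends on $x,y$ only modulo $\Lambda_a,\Lambda_b$. For integer $x,y$ with entries at most $B/2$ in absolute value,*
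$$\Pr\Big[\,|f_Q(x,y)-x^TMy|>\tfrac\varepsilon2(|x|^2+|y|^2)\Big]\le2\delta .$$

**Proof.** There are finitely many automata with at most $2^s$ states. Update sequences act on the disjoint union of their state sets. Among sequences with sum zero, choose $e$ whose image $Y$ is smallest. After replacing $e$ by a power, it acts as the identity on $Y$.

Let $w$ be any sequence and $\bar w$ its negation. The sequence $(ewe)(e\bar we)$ has sum zero and image contained in $Y$, so its image is $Y$. Hence $ewe$ permutes $Y$.

Let $G_x$ be the set of permutations obtained in this way from sequences $w$ with sum $x$. Then $G_xG_y\subseteq G_{x+y}$, so $H=G_0$ is a finite group. For $g\in G_x$ and $g'\in G_{-x}$ we have $g^{-1}=g'(gg')^{-1}\in G_{-x}$. It follows that $G_x=gH=Hg$. Thus $\mathbb Z^N$ acts on the $H$-orbits in $Y$.

Fix a seed and a stream $v$, and let $y_0$ be the state reached after $e$. Let $\Lambda_v$ be the stabilizer of the orbit $y_0H$. Its index is at most $2^s$.

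Present $x$ by a random sequence $ewe$ whose permutation is uniform in $G_x$. This input distribution does not depend on the seed, so the accuracy guarantee applies. The final state is uniform on the orbit $y_0G_x$, which depends only on $x$ modulo $\Lambda_v$. An estimator that knows this residue can therefore draw the final state itself.

Do this independently for the streams of the query, leaving the others empty. This defines $f_Q$ when $a\ne b$. When $a=b$ it gives an estimator $F(z)$ of $z^TMz$, and we put $f_Q(x,y)=(F(x+y)-F(x-y))/4$. □

### 4.2. Choosing the noise

For a positive semidefinite matrix $\rho$, let
$$\eta=\zeta+g+g',$$
where $\zeta$ is uniform on $[-\frac12,\frac12)^N$, $g\sim\mathcal N(0,I)$ and $g'\sim\mathcal N(0,\rho)$ are independent. For a full-rank lattice $\Lambda\subseteq\mathbb Z^N$, let $p_\Lambda$ be the density of $\eta$ on the torus $\mathbb R^N/\Lambda$. It is smooth and positive. Define the *score* and the *Fisher information* by
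$$\psi=-\nabla\log p_\Lambda(\eta),\qquad J_\Lambda=\mathbb E_\eta\,\psi\psi^T .$$
For a bounded measurable $\Lambda$-periodic function $F$, differentiating $\int F(w)p_\Lambda(w-x)\,dw$ gives
$$\nabla_x\,\mathbb E F(x+\eta)=\mathbb E\,[F(x+\eta)\,\psi]. \tag{2}$$

**Lemma 4.2.** *Let $\Lambda$ be a random sublattice of $\mathbb Z^N$ with index at most $2^s$, where $s\ge1$. There is a fixed $\rho\succeq0$ with $\operatorname{tr}\rho\le N$ such that*
$$\mathbb E_\Lambda J_\Lambda\preceq\frac{2s}{N}I,\qquad\text{and}\qquad J_\Lambda\preceq I\ \text{ for every }\Lambda .$$

**Proof.** Let $\mathcal H(\rho)=-\mathbb E_\Lambda\int_{\mathbb R^N/\Lambda}p_\Lambda\ln p_\Lambda$. There are finitely many possible lattices, so $\mathcal H$ is continuous.

Each torus has volume at most $2^s$, so $\mathcal H\le s$. The unit cube injects into each torus, so $\zeta$ has entropy zero there. Adding an independent vector cannot lower entropy, and hence $\mathcal H\ge0$.

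It follows that
$$\mathcal H(\rho)-\frac sN\operatorname{tr}\rho$$
attains its maximum over $\rho\succeq0$. Comparison with $\rho=0$ shows that a maximizer has trace at most $N$.

Along the ray $\rho+tuu^T$, the density satisfies the heat equation $\partial_tp=\frac12\partial_u^2p$. Integration by parts on the torus gives de Bruijn's identity,
$$\frac{d}{dt}\Big|_{t=0}\mathcal H(\rho+tuu^T)=\frac12\,\mathbb E_\Lambda\!\int\frac{(\partial_up_\Lambda)^2}{p_\Lambda}=\frac12\,u^T(\mathbb E_\Lambda J_\Lambda)u .$$
At a maximizer this is at most $(s/N)|u|^2$ for every $u$, which is the first claim.

For smooth periodic $F$, (2) and Gaussian integration by parts give $\mathbb E F(\eta)\psi=\mathbb E\nabla F(\eta)=\mathbb E F(\eta)g$. Thus $\psi=\mathbb E[g\mid\eta\bmod\Lambda]$. Jensen's inequality gives the second claim. □

### 4.3. Extracting the factorization

Let $K=C_1\log(1/\varepsilon)$ and $\delta=\varepsilon^{C_2}$, with constants fixed in the next proof. Taking medians gives a scheme with failure probability $\delta$ and
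$$s=O\big(S_\varepsilon(\mathcal Q)\log(1/\varepsilon)\big).$$
Apply Lemma 4.1 to this scheme and Lemma 4.2 to each $\Lambda_v$. For each stream draw two copies $\eta_v,\eta'_v$ of its noise, with scores $\psi_v,\psi'_v$. All the noise vectors are independent of one another, of the lattices and of the functions $f_Q$.

**Lemma 4.3.** *For every $Q=(a,b,M)\in\mathcal Q$ and every matrix $X$,*
$$\langle M,X\rangle\le2\varepsilon\|X\|_1+12KN\;\mathbb E\,|\psi_a^TX\psi'_b| . \tag{3}$$

**Proof.** By homogeneity, assume $X=\sum_j\sigma_ju_jw_j^T$ is a singular value decomposition with $\sum_j\sigma_j=1$. For $t\in[-1,1]$, let $(\xi_j,\xi'_j)$ be independent pairs of standard Gaussians with correlation $t$. Put
$$x=\sqrt{12N}\sum_j\sqrt{\sigma_j}\,\xi_ju_j,\qquad y=\sqrt{12N}\sum_j\sqrt{\sigma_j}\,\xi'_jw_j .$$
Then $\mathbb E|x|^2=\mathbb E|y|^2=12N$ and $\mathbb E\,xy^T=12NtX$. The marginal distributions do not depend on $t$.

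Round $x+\eta_a$ and $y+\eta'_b$ to the nearest integer vectors $\tilde x$ and $\tilde y$. Let $f$ be $f_Q$ clipped to $[-12NK,12NK]$, and put $\Phi(t)=\mathbb E f(\tilde x,\tilde y)$.

*Step 1: accuracy.* The uniform summand of the noise makes the rounding unbiased, with variance at most $1/4$ per coordinate. Therefore
$$\mathbb E\,\tilde x^TM\tilde y=12Nt\langle M,X\rangle,\qquad \mathbb E|\tilde x|^2\le15N,\qquad\mathbb E|\tilde y|^2\le15N .$$

Let $Z=(|\tilde x|^2+|\tilde y|^2)/(24N)$, so that $|\tilde x^TM\tilde y|\le12NZ$. Each of $\tilde x,\tilde y$ is within $\sqrt N$ of a centered Gaussian vector whose expected squared norm is at most $14N$. Hence $\Pr[Z>u]\le Ce^{-cu}$.

Call an outcome good if $Z\le K$ and $f_Q$ meets the error bound of Lemma 4.1. When $Z\le K$, all entries are at most $B/2$. So an outcome is bad with probability at most $2\delta+Ce^{-cK}$.

On a good outcome clipping cannot increase the error, which is at most $12N\varepsilon Z$. These outcomes contribute at most $15N\varepsilon$ to the expected error. On a bad outcome the error is at most $12N(K+Z)$. By Cauchy–Schwarz, these outcomes contribute at most
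$$12N(K+C)\sqrt{2\delta+Ce^{-cK}} .$$
This is at most $9N\varepsilon$ if we choose first $C_1$ and then $C_2$ large enough. Thus
$$|\Phi(t)-12Nt\langle M,X\rangle|\le24N\varepsilon. \tag{4}$$

*Step 2: differentiation.* Let $h(x,y)$ be the conditional expectation of $f(\tilde x,\tilde y)$ given $x,y$. It is smooth with bounded derivatives. Rounding commutes with lattice translations, so (2) applies in each variable:
$$\nabla_x\nabla_y^Th(x,y)=\mathbb E\big[f(\tilde x,\tilde y)\,\psi_a\psi_b'^T\ \big|\ x,y\big].$$
The scores do not depend on $x$ or $y$. The Gaussian interpolation formula now gives
$$|\Phi'(t)|=12N\,\big|\mathbb E\langle X,\nabla_x\nabla_y^Th\rangle\big|\le12N\cdot12NK\cdot\mathbb E|\psi_a^TX\psi'_b| .$$

By (4), $\Phi(1)-\Phi(-1)\ge24N(\langle M,X\rangle-2\varepsilon)$. Integrating the bound on $\Phi'$ over $[-1,1]$ proves (3). □

**Proof of the lower bound in Theorem 3.3.** Consider the set of matrices $12KN\,\mathbb E[c\,\psi_a\psi_b'^T]$, where $c$ ranges over random variables with $|c|\le1$. This set is convex, and it is compact by weak-* compactness. Its support function is the last term of (3).

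The nuclear norm is dual to the operator norm. Hence (3) and the separation theorem give, for each query, a variable $c_Q\in[-1,1]$ with
$$\big\|M-12KN\,\mathbb E[c_Q\psi_a\psi_b'^T]\big\|\le2\varepsilon. \tag{5}$$

Take independent random signs $\theta_v,\theta'_v$ and set
$$\phi_v=\sqrt{12KN}\,(\theta_v\psi_v+\theta'_v\psi'_v).$$
By Lemma 4.2, $\mathbb E\phi_v\phi_v^T\preceq48Ks\,I$.

For $a\ne b$, the coefficient $c_Q\theta_a\theta'_b$ in (1) produces the approximating matrix in (5). For $a=b$, the coefficient $c_Q\theta_a\theta'_a/2$ produces its symmetric part, which is also within $2\varepsilon$ of $M$. Therefore
$$\gamma_{2\varepsilon}(\mathcal Q)\le48Ks=O\big(S_\varepsilon(\mathcal Q)\log^2(1/\varepsilon)\big).\qquad\square$$

The same bound holds if one automaton reads all the streams. Apply Lemma 4.1 in $\mathbb Z^{rN}$ and intersect the lattice with the coordinates of each stream.

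Negative frequencies can be avoided at a logarithmic cost in accuracy.

**Proposition 4.4.** *Suppose an $s$-bit scheme is required to be $\varepsilon$-accurate only on streams whose frequencies are nonnegative at all times. Then $\gamma_{C\varepsilon\log(N/\varepsilon)}(\mathcal Q)=O(s\log^2(1/\varepsilon))$.*

**Proof.** We first remove the condition on intermediate frequencies, as in [14]. Let the sequence $u$ insert one copy of every tuple, and let $\bar u$ delete one copy of every tuple. Choose $\omega$ so that $u^\omega$ and $\bar u^\omega$ act idempotently on all the automata.

The state reached by $u^{\omega j}w\bar u^{\omega j}$ is the same for all $j\ge1$. If $w$ has a nonnegative sum, this sequence stays nonnegative for large $j$. Absorbing the prefix into the start state and the suffix into the estimator gives a scheme that is accurate whenever the final vectors are nonnegative.

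Amplify and linearize this scheme as before, and call its estimator $F$. In Lemma 4.3, coordinatewise Gaussian tail bounds give an integer vector $o$, independent of $t$, with $|o|^2=O(N\log(N/\varepsilon))$ and the following property. With probability at least $1-\delta$, we have $|\tilde x_j|+|\tilde y_j|\le o_j$ for every $j$.

Replace $f_Q(x,y)$ by
$$\tfrac14\sum_{\theta,\theta'=\pm1}\theta\theta'F(o+\theta x,\,o+\theta'y)\qquad\text{or}\qquad\tfrac18\sum_{\theta,\theta'=\pm1}\theta\theta'F(o+\theta x+\theta'y),$$
according as $a\ne b$ or $a=b$. Except with probability $O(\delta)$, this estimates $\tilde x^TM\tilde y$ within $4\varepsilon|o|^2$. So Step 1 holds with $\varepsilon$ replaced by $O(\varepsilon\log(N/\varepsilon))$. Step 2 uses only periodicity and clipping, and the rest of the proof is unchanged. □

## 5. Multi-join templates

A *template* is a simple graph without isolated vertices on $k$ distinct streams. It may contain cycles. Each stream has one attribute, with domain $[n]$, for each incident edge. Each edge $e$ has a finite nonempty set $\mathcal P_e$ of $n\times n$ matrices of norm exactly one.

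The workload contains one query for every choice of $M_e\in\mathcal P_e$ on all edges. The answer is the contraction of the tensors $x_v$ with the matrix $M_e$ on edge $e$. The allowed error is $\varepsilon\prod_v|x_v|$.

We use the following standard inequality. If each wire of a network joins two different tensors and carries a contraction, then
$$|\text{value of the network}|\le\prod_v\|T_v\|_F. \tag{6}$$
To prove it, absorb the matrices into the tensors. Then contract two tensors along all their common wires, apply Cauchy–Schwarz, and use induction.

Regard each $\mathcal P_e$ as a binary workload on two streams, and put $\Gamma_\varepsilon=\max_e\gamma_\varepsilon(\mathcal P_e)$.

**Theorem 5.1.** *Fix $k$ and let $\varepsilon\le1/4$. The workload of every template on $k$ streams satisfies*
$$\frac{c\,\Gamma_{4\varepsilon}}{\log^2(1/\varepsilon)}\le S_\varepsilon\le\tilde O\Big(\big((1+\Gamma_{\varepsilon/(4k^2)})/\varepsilon\big)^{C_k}\Big),$$
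*where $C_k$ and the hidden factors may depend on $k$.*

For the upper bound we compress one wire at a time. The tool is a vector-valued form of precision sampling [19], combined with CountSketch [20].

**Lemma 5.2.** *For $0<\alpha<1/2$ and $m\ge2$, there are $P=\operatorname{poly}(\alpha^{-1}\log m)$ and a random matrix $\Pi$ with $m$ columns, at most $P$ rows and $O(\log(m/\alpha))$-bit entries, with the following property. Fix a diagonal contraction $D$ and a matrix $U$ with $m$ rows and $\|U\|_F\le1$. With probability at least $1-\alpha$:*

(a) $\|\Pi U\|_F\le P$;

(b) *from $\Pi$, $D$ and any entrywise $1/P$-approximation of $(\Pi U)(\Pi U)^T$, one can compute a matrix $L$ and a diagonal contraction $D'$ with*
$$\|L\Pi U\|_F\le2,\qquad\|(L\Pi U)^TD'(L\Pi U)-U^TDU\|_F\le\alpha .$$

**Proof.** Fix a Lipschitz function $\chi\ge0$, supported on $[1,2]$, with $\int2\chi(z)\,dz/z=1$. Let $u_j^T$ be the rows of $U$, and let $h=\lceil C/\alpha^3\rceil$. For $i=(j,l)\in[m]\times[h]$, put $w_i=u_j/\sqrt{t_i}$, where the $t_i$ are independent and uniform on $(0,1]$.

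Since $|u_j|\le1$, a change of variable gives $\mathbb E\,\chi(|w_i|)w_iw_i^T=u_ju_j^T$. Also $\Pr[|w_i|\ge1/2]\le4|u_j|^2$. Hence
$$Y(D)=\frac1h\sum_{i=(j,l)}D_{jj}\,\chi(|w_i|)\,w_iw_i^T$$
has mean $U^TDU$ and expected squared Frobenius error $O(1/h)$. The variance of $\operatorname{tr}Y(I)$ is also $O(1/h)$.

By the inequalities of Chebyshev and Markov, the following hold together with probability at least $1-\alpha/2$:

- $\|Y(D)-U^TDU\|_F\le\alpha/2$ and $\operatorname{tr}Y(I)\le2$;
- at most $8h$ indices have $|w_i|\ge1/2$;
- all $t_i\ge c\alpha/(mh)$, and $\sum_i|w_i|^2\le Ch\alpha^{-1}\log(mh/\alpha)$.

For the last sum, apply Markov's inequality to the terms with $t_i\ge c\alpha/(mh)$.

Let $\beta=c'\alpha$ for a small constant $c'$. Round the multipliers $t_i^{-1/2}$ to accuracy $\beta$, and cap them at the bound just obtained. The matrix $\Pi$ hashes the resulting scaled rows, with random signs, into $O(\log(mh/\alpha))$ independent tables. Each table has $\operatorname{poly}(\alpha^{-1}\log m)$ buckets.

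Each table offers a signed row of $\Pi U$ as a candidate for $w_i$. The expected squared collision error is at most the total squared norm divided by the number of buckets. So the candidate is within $2\beta$ of $w_i$ with probability at least $0.9$. With further failure probability at most $\alpha/2$, a majority of the candidates are this close for every $i$, and (a) holds.

Take $P\ge\beta^{-2}$. The approximate Gram matrix gives the norms and mutual distances of all candidates within $2\beta$. For each $i$, choose a candidate $\hat w_i$ whose estimated distance to a majority of the candidates is at most $6\beta$. Such a candidate exists, and any such candidate is within $10\beta$ of $w_i$. Its estimated norm $\nu_i$ is within $12\beta$ of $|w_i|$.

For each $i=(j,l)$ with $\chi(\nu_i)>0$, give $L$ a row that extracts $\sqrt{\chi(\nu_i)/h}\,\hat w_i^T$ from $\Pi U$. Give $D'$ the corresponding entry $D_{jj}$.

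Compare the resulting sums with $Y(D)$ and $\operatorname{tr}Y(I)$. Only indices with $1/2\le|w_i|\le3$ contribute. There are at most $8h$ of them, and each term changes by $O(\beta/h)$. This proves (b). □

**Proof of Theorem 5.1.** *Lower bound.* Fix an edge $e$. On every other edge, fix a matrix $M$ and nonzero integer vectors $u,w$, with entries $\operatorname{poly}(kn)$, such that $u^TMw\ge(1-k^{-2})|u||w|$. These are obtained by rounding a top singular pair.

Give each stream the tensor product of the vectors at its ends of its edges, with variable vectors $x,y$ at the two ends of $e$. An update to $x$ or $y$ becomes a fixed sequence of updates. The answer is a known multiple of $x^TM_ey$, and this multiple is at least half the product of the norms of the fixed vectors. We obtain a $2\varepsilon$-accurate scheme for $\mathcal P_e$, to which Theorem 3.3 applies.

*Upper bound.* Write $\Gamma=\Gamma_{\varepsilon/(4k^2)}$. By Lemma 3.4, each $\mathcal P_e$ has a small factorization with cost at most $1+\Gamma$ and error $\varepsilon/(2k^2)$. By (6), substituting these factorizations changes every answer by at most $\frac\varepsilon2\prod_v|x_v|$.

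Apply the factor matrices to the corresponding modes of $x_v$, obtaining a tensor $T_v$. These tensors do not depend on the query, and
$$\prod_v\|T_v\|_F\le(1+\Gamma)^{k^2}\prod_v|x_v| .$$
The query now puts a diagonal contraction $D_e$ on each wire.

Order the edges and draw independent matrices $\Pi_e$ from Lemma 5.2. For each $v$, store $T_v$ with $\Pi_e$ applied on every mode. For each edge $e$ at $v$, also store two auxiliary sketches of $T_v$. The first applies $\Pi_{e'}$ on the modes of the earlier edges $e'$. The second applies these matrices and $\Pi_e$. Each then applies a fresh AMS sketch with $\operatorname{poly}(P)$ rows jointly to the remaining modes, if any remain.

At query time, process the edges in order. Suppose the next edge is $e=\{u,v\}$. The current tensors are known linear images of the original ones under the earlier matrices $\Pi_{e'}$, so their auxiliary sketches can be formed.

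The first auxiliary sketches give numbers $\tau_u,\tau_v$ between two and four times the current norms. If a tensor is zero, return zero. Otherwise flatten both tensors along $e$ and put
$$U=[\,T_u/\tau_u,\ T_v/\tau_v\,].$$
This matrix is independent of $\Pi_e$ and has $\|U\|_F\le1$. By Lemma 5.2(a), the AMS variance bound and a union bound, the second auxiliary sketches give the Gram matrix of $\Pi_eU$ within $1/P$. With enough AMS rows, all these estimates fail with probability at most $\alpha$.

Compute $L$ and $D'$, and replace $T_u,T_v,D_e$ by $L\Pi_eT_u,\ L\Pi_eT_v,\ D'$. Each of the two norms grows by a factor of at most $8$. The off-diagonal block in Lemma 5.2(b) shows that $T_u^TD_eT_v$ changes by at most $16\alpha\|T_u\|_F\|T_v\|_F$ in Frobenius norm. By (6), the value of the network changes by at most $16\alpha$ times the current product of norms.

After the last edge all tensors are known, and we contract them exactly. Taking $\alpha=c_k\varepsilon(1+\Gamma)^{-k^2}$ gives the required error and failure probability. Each stream stores $P^{O(k)}$ counters of $\tilde O(1)$ bits. □

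## 6. Optimal space for concrete workloads

### 6.1. Equi-joins on attributes

We return to the queries of [4]. Each stream has $d$ attributes with domain $[n]$, so $N=n^d$. A query counts the join of at most $k$ *atoms*, that is, occurrences of streams. Its conditions equate attributes of different atoms, and each attribute of an atom is used at most once. The allowed error is $\varepsilon$ times the product of the norms of the atoms, each projected on the attributes it uses.

For a permutation $\pi$ of $[d]$, let $Q_\pi$ join two streams $R,S$ on $R.A_i=S.A_{\pi(i)}$ for all $i$. Its matrix $M_\pi$ permutes the tensor factors of $(\mathbb R^n)^{\otimes d}$.

In a join graph of [4], each vertex holds a sketch. Edges that use the same attribute of a vertex share a random sign family. The graph is *well-formed* if no two edges of one query are thereby forced to share a family.

**Proposition 6.1.** *For any $q$ distinct queries $Q_\pi$, every well-formed join graph has at least $\sqrt q$ vertices for one of the two streams. For even $d$ there is such a workload with $q=2^{d/2}$ and $S_\varepsilon\le\varepsilon^{-2}\operatorname{poly}(d,\log B)$.*

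**Proof.** Suppose $Q_\pi$ and $Q_{\pi'}$ use the same pair of vertices, and $\pi(i)\ne\pi'(i)$. The edges
$$(i,\pi(i)),\qquad(i,\pi'(i)),\qquad(\pi^{-1}\pi'(i),\pi'(i))$$
must share a family. The first and third are different edges of $Q_\pi$, so the graph is not well-formed. Hence different queries use different pairs of vertices.

Now let $\pi$ range over the group generated by $(1\,2),(3\,4),\dots,(d-1\;d)$. The matrices $M_\pi$ are commuting symmetric involutions. They are diagonal in a common orthonormal basis, so $\gamma_0\le1$. Apply Theorem 3.3. □

Lower bounds on $\gamma$ follow from a second-moment test.

**Lemma 6.2.** *Let $(a,b,M)$ be a random query of $\mathcal Q$ with $a,b$ fixed, and let $X$ be a jointly distributed matrix with $\|X\|_1\le1$. Let $P$ be an orthogonal projection of rank $\Delta$. If*
$$\mathbb E(u^TXw)^2\le|Pu|^2|Pw|^2/\Delta^3\quad\text{for all }u,w,$$
*then $\gamma_\varepsilon(\mathcal Q)\ge(\mathbb E\langle M,X\rangle-\varepsilon)\sqrt\Delta$.*

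**Proof.** Take a factorization of cost $\gamma$, and let $u_j^T,w_j^T$ be the rows of $A_a,A_b$. Then
$$\mathbb E\langle M,X\rangle-\varepsilon\le\sum_j\mathbb E|u_j^TXw_j|\le\Delta^{-3/2}\|A_aP\|_F\|A_bP\|_F\le\gamma/\sqrt\Delta .\qquad\square$$

**Theorem 6.3.** *Fix $k\ge2$. One linear sketch of*
$$\tilde O\big(\varepsilon^{-2}(2k)^d(d!)^{1/4}\big)$$
*bits per stream is $\varepsilon$-accurate for all attribute equi-joins with at most $k$ atoms. The hidden factors may depend on $k$. If $n\ge d$ and $\varepsilon\le1/4$, the binary queries $Q_\pi$ alone require $\Omega(2^{-d/4}(d!)^{1/4})$ bits.*

**Proof.** We use standard facts about the symmetric group on $l$ letters. It has at most $2^{l-1}$ irreducible representations $V_\lambda$. They are real orthogonal and absolutely irreducible, and their dimensions satisfy $\sum_\lambda\Delta_\lambda^2=l!$.

*Lower bound.* For $n\ge d$, the orbit of a tuple with distinct entries spans the regular representation. Hence $(\mathbb R^n)^{\otimes d}$ has an irreducible subspace of dimension $\Delta\ge(d!/2^d)^{1/2}$. Let $P$ project on it.

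Take $\pi$ uniform and $X=M_\pi P/\Delta$. Then $\|X\|_1=\langle M_\pi,X\rangle=1$, and Schur orthogonality gives the hypothesis of Lemma 6.2. Thus $\gamma_{1/2}\ge\sqrt\Delta/2$. Apply Theorem 3.3 with $\varepsilon=1/4$.

*Upper bound.* We apply the two-sketch estimator of Gosset and Smolin [9] inside each irreducible representation.

Number the atoms by positions in $[k]$. Merge the $l$ equalities between positions $u$ and $v$ into one edge, listing the attributes on each side in schema order. This edge carries a matrix $M_\pi$. In a fixed orthogonal decomposition,
$$(\mathbb R^n)^{\otimes l}=\bigoplus_\lambda V_\lambda\otimes W_\lambda,\qquad M_\pi=\bigoplus_\lambda\pi_\lambda\otimes I .$$

For each pair of positions, each $l$ and each $\lambda$, put $b=\lceil\sqrt{\Delta_\lambda}\,\rceil$. Draw a standard Gaussian vector $\xi\in W_\lambda$ and standard Gaussian $b\times\Delta_\lambda$ matrices $G_u,G_v$, all independently. The atom in position $u$ applies $\bigoplus_\lambda G_u\otimes\xi^T$ to the attributes of this edge, and treats its other edges likewise.

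A stream keeps such a sketch for each of the $k$ positions, and for each of the $k^d$ ways to assign its attributes to other positions or leave them unused. If the groups have sizes $l_1,l_2,\dots$, the sketch has at most
$$\prod_i2^{l_i}(l_i!)^{1/4}\le2^d(d!)^{1/4}$$
counters.

The estimator contracts the sketches with $\bigoplus_\lambda G_u\pi_\lambda G_v^T/b^2$ on each edge. This replaces $M_\pi$ in the original network by
$$\bigoplus_\lambda(H_u\pi_\lambda H_v)\otimes\xi\xi^T,\qquad H_u=G_u^TG_u/b,\quad H_v=G_v^TG_v/b .$$
The estimator is therefore unbiased.

For its second moment, fix one $\lambda$ on each edge, and let $x_v^\lambda$ be the corresponding orthogonal component of atom $v$. The square of this term is a network on two copies of the atoms. Wick's formula gives
$$\mathbb E\,H_{ij}H_{i'j'}=\delta_{ij}\delta_{i'j'}+(\delta_{ij'}\delta_{i'j}+\delta_{ii'}\delta_{jj'})/b,$$
and $\xi\xi^T$ obeys the same formula with $b=1$.

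So each edge expands into $27$ terms. In each term, the wires pair up the four different tensors at that edge and carry contractions. A closed loop arises only when both $H_u$ and $H_v$ contribute their last term. With its coefficient, this loop has value $\|\pi_\lambda\|_F^2/b^2\le1$.

Let $E$ be the number of edges. By (6), the term has second moment at most $27^E\prod_v|x_v^\lambda|^2$. Applying (6) to the arrays of component norms gives
$$\sum_\lambda\prod_v|x_v^\lambda|\le\prod_v|x_v| .$$
By the triangle inequality in $L_2$, the whole estimator has second moment at most $27^E\prod_v|x_v|^2$. Averaging $O_k(\varepsilon^{-2})$ copies gives the claimed accuracy.

Finally, the estimator is multilinear in the sketches, and all its coefficients are polynomially bounded with high probability. Rounding the sketch matrices to $\tilde O(1)$ bits therefore has negligible effect. □

By Proposition 6.1, a well-formed join graph for the same workload needs at least $(d!)^{1/2}$ counters.

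### 6.2. Both exponents are attained

Let $\pi_1,\dots,\pi_p$ be permutations of $[N]$, with matrices $M_i=\sum_je_je_{\pi_i(j)}^T$. Consider the workload of all $DM_i$ on two streams, where $D$ ranges over the diagonal $0/1$ matrices. These are $p$ join predicates, each combined with an arbitrary selection on the first stream.

**Proposition 6.4.** *Every such workload has $\gamma_0\le\sqrt p$. Moreover:*

(a) *For the $N$ cyclic shifts, $\gamma_{1/4}\ge\sqrt N/4$ and $S_{1/8}=\tilde\Theta(\sqrt N)$.*

(b) *For $p\ge2$ and $N=p^4$, some choice of permutations has $S_{1/8}=\Omega(p)$.*

Part (a) matches the lower bound in Theorem 3.3, and part (b) matches the upper bound. In (b), no algorithm improves on separate sketches for the $p$ predicates by more than logarithmic factors.

**Proof.** Take $j$ uniform in $[N]$ and independent signs $\sigma_1,\dots,\sigma_p$. In (1), use
$$\phi_1=p^{1/4}\sqrt N\,e_j,\qquad\phi_2=p^{-1/4}\sqrt N\sum_l\sigma_le_{\pi_l(j)},$$
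with coefficient $\sigma_iD_{jj}$ for the query $DM_i$. This gives $\gamma_0\le\sqrt p$.

For the lower bounds, take $i$ uniform and let $\Theta$ be a diagonal matrix of independent signs. Put $M=\frac12(I+\Theta)M_i$ and $X=\Theta M_i/N$. Then $\|X\|_1=1$, $\mathbb E\langle M,X\rangle=1/2$, and
$$\mathbb E(u^TXw)^2=\frac1{pN^2}\sum_{i,j}u_j^2\,w_{\pi_i(j)}^2. \tag{7}$$

(a) For the shifts, (7) equals $|u|^2|w|^2/N^3$. Lemma 6.2 and Theorem 3.3 give the lower bounds. The estimator in Theorem 6.3, with a single block of dimension $N$, works for any contraction and uses $\tilde O(\sqrt N)$ bits.

(b) Choose the permutations independently and uniformly. Consider sets $U,V\subseteq[N]$ of equal size $t\le p$, and count the pairs $(i,j)$ with $j\in U$ and $\pi_i(j)\in V$. The probability that some such count reaches $5t$ is at most
$$\sum_{t=1}^pN^{2t}\binom{pt}{5t}\Big(\frac tN\Big)^{5t}\le\sum_{t\ge1}p^{-2t}<1 .$$
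Fix permutations for which this does not happen.

Let $y,z\in[0,1]^N$ have coordinate sums at most an integer $t$. If $t\le p$, then $\sum_{i,j}y_jz_{\pi_i(j)}\le5t$, because a bilinear function attains its maximum at vertices of the two polytopes. If $t>p$, scaling both vectors by $p/t$ gives the bound $5t^2/p$.

Average (3) over $(M,X)$ with $\varepsilon=1/8$, and condition on the lattices. The two scores are then independent. Let $y,z$ be the diagonals of their Fisher matrices $J_1,J_2$. By Lemma 4.2 these lie in $[0,1]^N$, and
$$t=\lceil1+\operatorname{tr}J_1+\operatorname{tr}J_2\rceil$$
has mean $O(s)$. Using (7), we obtain
$$\frac14\le12K\,\mathbb E\Big(\frac1p\sum_{i,j}y_jz_{\pi_i(j)}\Big)^{1/2}\le C\,\mathbb E\Big(\sqrt{\frac tp}+\frac tp\Big)\le C'\Big(\sqrt{\frac sp}+\frac sp\Big).$$
Hence $s=\Omega(p)$. Since $s=O(S_{1/8})$, the claim follows. □

## 7. Concluding remarks

For binary joins over unrestricted streams with deletions, one method of sharing is universal up to a square: transform each stream linearly, then sample in proportion to squared coordinates. For $\varepsilon\le1/8$, any $s$-bit $\varepsilon$-accurate algorithm yields a sketch of this form with error $4\varepsilon$ and $\tilde O(s^2/\varepsilon^2)$ bits. The same parameter governs fixed-size multi-join templates up to a polynomial.

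The results also address the question in [4] about selections, when error is measured against the unfiltered streams. Selections on a common join key cost only logarithmic factors. When they are combined with different join predicates, essentially no sharing between those predicates may be possible.

Our bounds concern space alone. We have not shown how to find or apply a near-optimal factorization quickly. The characterization also does not cover insertion-only streams, or multi-join workloads in which the choices of predicates on different edges are tied together.
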